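# Limits of Bayesian Histogram Filters for High-Dimensional Location Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove that a belief which is polynomial of degree $k$ on each of $\kappa$ convex cells cannot approximate the posterior of a $d$-dimensional location parameter unless $(k+1)(\log\kappa+\sqrt d)$ is at least of order $d$. Below this order the expected total variation error tends to one, however the cells are adapted to the data. The result holds for every unbiased measurement model, possibly dependent and multimodal, with bounded per-coordinate variance and bounded log-likelihood Hessian. It assumes a uniform prior on a convex body and enough measurements to make its boundary negligible. For i.i.d. noise and sufficiently many measurements, we show that the threshold is attained up to a constant. In that setting, fixed accuracy takes $e^{\Theta(d)}$ histogram cells, and the best choice of degree reduces the total number of monomial coefficients to $e^{\Theta(\sqrt{d\log d})}$ and no further.**

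## I. Introduction

We study the cost of representing the posterior of a location parameter $\theta\in\mathbb R^d$ observed through

$$x_n=\theta+z_n, \tag{1}$$

where the noise is centered, has finite variance, and may depend on earlier measurements.

The question comes from De, Ribeiro, Moran and Koditschek [1], who analyze a scalar histogram filter for use on mobile robots. Their mean-squared error guarantee rests on a bound $\varepsilon_{\lim}$ for the expected $\mathcal L_1$ distance between belief and posterior [1, Lemma 7]. The resulting error bound is at least $\varepsilon_{\lim}$ times the squared diameter of the domain [1, Theorem 11], so it is informative only when $\varepsilon_{\lim}<1$. They suggest that adaptive splitting and merging of cells could retain such an analysis, at feasible cost, in very high dimension. We determine how far this program can go with convex cells, allowing also the piecewise-polynomial beliefs used in tracking [2].

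### A. Brief Literature Survey

Exponential costs are known for particular algorithms, such as particle filters [3], and for worst-case integration of smooth functions [4]. These results do not exclude a small adaptive partition for the posterior that actually occurs.

In approximation theory, Davydov [5] showed that piecewise constants on $\kappa$ freely chosen convex cells attain the order $\kappa^{-2/(d+1)}$, and that this order cannot in general be improved. Extensions appear in [6]. There the dimension is fixed and the constants depend on it.

The closest high-dimensional results concern polytopes. Following [7], Kur [8] showed that $e^{O(d)}$ random facets approximate the Euclidean ball to fixed relative volume error, and observed that $e^{o(d)}$ facets leave error tending to one. Our construction uses cones over such random facets. Gorodzha, Hoehner and Kur [9] sharpen the facet lower bounds. Their Section A.9 treats piecewise-affine approximation of $|x|^2$ by shrinking each cell about its centroid, a device that we also use. Those facet bounds concern a fixed quadratic target and a fixed degree. To our knowledge, neither a lower bound for every smooth measurement model nor the sharp tradeoff between degree and cell count has been obtained before.

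We borrow two further ideas. Lemma 5 is an elementary restricted-range inequality for weighted polynomials, in the spirit of [10]. The use of an auxiliary Gaussian observation to make a distribution strongly log-concave comes from stochastic localization [11] and proximal sampling [12].

### B. Organization and Contributions of this Paper

Section II states the assumptions. Our contributions are (a) a piecewise-polynomial approximation in Sections III and IV-A, which succeeds for i.i.d. noise and large $n$ once $(k+1)(\log\kappa+\sqrt d)$ is a large multiple of $d$, (b) our main result in Section IV-B, a matching lower bound that holds at explicit finite $n$ for each model of Section II, and (c) a bound for Gaussian posteriors in Section V that is already large in moderate dimension.

All results concern the accuracy of the belief in total variation. They rule out the route to convergence taken in [1] at subexponential cell counts. They do not rule out a good point estimate, which the sample mean already provides.

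## II. Model Assumptions

Throughout, $d\ge2$. The parameter $\theta$ is uniform on a convex body $\mathcal X\subset\mathbb R^d$ containing the ball $\mathsf B(0,\Gamma)$. Let $\mathcal F_n:=\sigma(x_1,\dots,x_n)$, and let $\ell_i(x\mid\theta)$ be the density of $x_i$ given $\theta$ and $\mathcal F_{i-1}$. For every $i$ and every past, we assume that

1) $\mathsf E[z_i\mid\theta,\mathcal F_{i-1}]=0$ and $\mathsf E[|z_i|^2\mid\theta,\mathcal F_{i-1}]\le\sigma^2d$, and
2) for each $x$, the function $\theta\mapsto\log\ell_i(x\mid\theta)$ is $C^2$ on $\mathbb R^d$, with Hessian of operator norm at most $\Lambda$.

The scale-free number $\chi:=\Lambda\sigma^2$ can be taken to be one for isotropic Gaussian noise. It is independent of $d$ when the noise coordinates are independent copies of a fixed centered logistic law, Student law of finite variance, or finite mixture of Gaussians with a common variance. Some smoothness is needed: with noise uniform on a convex body, the posterior is exactly a one-cell histogram.

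For densities $p,q$ we write

$$d_{\rm tv}(p,q):=\tfrac12\|p-q\|_1=1-\int\min(p,q).$$

### A. Well-Conditioned Distributions

Call a distribution $\nu\propto e^{-U}$ on $\mathbb R^d$ *well-conditioned* if $U$ is $C^2$ and $I\preceq\nabla^2U\preceq3I$. We use two standard consequences of $\nabla^2U\succeq I$ [13, Chapters 4 and 5]:

$$\mathsf{Var}_\nu f\le\mathsf E_\nu|\nabla f|^2\quad\text{for locally Lipschitz }f, \tag{2}$$

$$\mathsf E_\nu e^{t(f-\mathsf E_\nu f)}\le e^{t^2/2}\quad\text{for 1-Lipschitz }f\text{ and }t\in\mathbb R. \tag{3}$$

Let $\mu$ be the mean of $\nu$ and $S:=\mathsf E_\nu|\theta-\mu|^2$. By (2), $S\le d$. Integration by parts gives

$$\mathsf E_\nu\nabla U=0,\qquad \mathsf E_\nu\langle\nabla U,\theta-\mu\rangle=d. \tag{4}$$

## III. Approximate Representations

### A. Histograms and Piecewise Polynomials

**Definition 1** (Representation)**.** The class $\mathcal Q_{\kappa,k}$ consists of the probability densities $q$ for which there are at most $\kappa$ disjoint nonempty open convex cells $\mathcal R_1,\mathcal R_2,\ldots$ such that $q$ is a polynomial of total degree at most $k$ on each cell and vanishes on the remainder $\mathcal R_0:=\mathbb R^d\setminus\bigcup_{j\geq1}\mathcal R_j$. Histograms are the case $k=0$. We set

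$$H:=\sqrt d+\log(4\kappa),\qquad N:=\kappa\binom{d+k}{k}. \tag{5}$$

Thus $N$ counts all monomial coefficients. The class is invariant under invertible affine maps. It includes grids, trees with arbitrary hyperplane splits, and Voronoi partitions.

A filter may also keep an agglomerated region of arbitrary shape, with arbitrary density and belief mass $b<1$. Deleting that region and renormalizing moves the belief by $b$ in total variation. Our lower bound on the error therefore applies to such filters with a loss of $\mathsf E[b]$.

### B. Approximation of Gaussian Distributions

Let $\phi$ denote the standard Gaussian density on $\mathbb R^d$, and also its measure.

**Lemma 2.** *Suppose that $|\theta|^2/2\le t_j$ on $\mathcal R_j$ for each of $\kappa$ cells, and put $v(\theta):=t_j-|\theta|^2/2$ there. Then some $q\in\mathcal Q_{\kappa,k}$ satisfies*

$$d_{\rm tv}(\phi,q)\le\phi(\mathcal R_0)+\frac2{k+1}\int_{\mathcal R_0^c}v\,\mathrm d\phi .$$

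*Proof.* Let $m=\lfloor k/2\rfloor$. Set $g=0$ on $\mathcal R_0$, and on $\mathcal R_j$ set

$$g:=(2\pi)^{-d/2}e^{-t_j}\sum_{i=0}^m\frac{v^i}{i!}=\phi\cdot\Pr(\mathrm{Poisson}(v)\le m).$$

This polynomial has degree at most $k$, and $0\le g\le\phi$. Markov's inequality gives $\phi-g\le\phi v/(m+1)$ on the cells. Finally, $q=g/\int g$ satisfies $\min(\phi,q)\ge g$, and $m+1\ge(k+1)/2$. □

**Proposition 3.** *Let $0<\varepsilon<1$ and $c_\varepsilon:=8(2+\log(4/\varepsilon))/\varepsilon$. There is a $q\in\mathcal Q_{\kappa,k}$ with $d_{\rm tv}(\phi,q)\le\varepsilon$ under any one of the conditions*

1) $k+1\ge8\varepsilon^{-3/2}\sqrt d$,
2) $\kappa\ge c_\varepsilon d^2\left(1+\frac{c_\varepsilon}{k+1}\right)^{(d+1)/2}$,
3) $(k+1)H\ge C_\varepsilon d$, *where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* 1) Use the single cell $\{|\theta|^2/2<d/2+\sqrt{d/\varepsilon}\}$. The variable $|\theta|^2/2$ has mean and variance $d/2$. Hence $\phi(\mathcal R_0)\le\varepsilon/2$, and the integral in Lemma 2 is at most $2\sqrt{d/\varepsilon}$.

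2) Let $F(s)$ be the fraction of the unit sphere within angle $\arcsin\sqrt s$ of a pole. With $b=(d-1)/2$ and $B$ the beta function,

$$F(s)=\frac{s^b}{2B(b,1/2)}\int_0^1r^{b-1}(1-sr)^{-1/2}\,\mathrm dr .$$

Since $B(b,1/2)\le\pi$, it follows that

$$F(s)\ge\frac{s^b}{\pi d},\qquad F(ts)\le t^bF(s)\quad(0\le t\le1). \tag{6}$$

Choose

$$w=\log\frac4\varepsilon,\quad a=\frac{k+1}{c_\varepsilon},\quad s=\frac a{1+a},\quad M=\Big\lceil\frac w{F(s)}\Big\rceil,\quad L=\Big\lceil\frac d{\varepsilon s}\Big\rceil,$$

and draw independent uniform unit vectors $\xi_1,\dots,\xi_M$. For $j\le M$ and $1\le l\le L$, define a cell by

$$\langle\theta,\xi_j\rangle>\max_{i\ne j}\langle\theta,\xi_i\rangle,\qquad\langle\theta,\xi_j\rangle>\sqrt{1-s}\,|\theta|,\qquad(l-1)a<\frac{\langle\theta,\xi_j\rangle^2}{2(1-s)}<la .$$

Each cell is an open convex cone intersected with a slab, and the cells are disjoint. By (6), their number is at most $2\pi(w+1)\varepsilon^{-1}d^2s^{-(d+1)/2}\le\kappa$.

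Up to a null set, a point is uncovered only if its direction misses all $M$ caps or $|\theta|^2\ge2Ls$. Averaging over the $\xi_j$,

$$\mathsf E\,\phi(\mathcal R_0)\le e^{-w}+\frac d{2Ls}\le\frac{3\varepsilon}4 .$$

On cell $(j,l)$ we have $|\theta|^2/2\le la$. If $\psi<s$ is the squared sine of the angle between $\theta$ and $\xi_j$, then

$$v(\theta)=la-\frac{|\theta|^2}2\le a+\frac{|\theta|^2(s-\psi)}{2(1-s)} .$$

By (6), a fixed direction lies within angle $\arcsin\sqrt{ts}$ of some $\xi_j$ with probability at most $(w+1)t^b$. Radius and direction are independent under $\phi$, so

$$\mathsf E\int_{\mathcal R_0^c}v\,\mathrm d\phi\le a+\frac{ds}{2(1-s)}\int_0^1(w+1)t^b\,\mathrm dt\le(w+2)a .$$

The bound of Lemma 2 thus has expectation at most $\varepsilon$, and some choice of the $\xi_j$ achieves it.

3) If condition 1 fails, then $d/(k+1)\ge\varepsilon^{3/2}\sqrt d/8$. Consequently $\sqrt d+\log(4c_\varepsilon d^2)\le C'_\varepsilon d/(k+1)$ for a constant $C'_\varepsilon$. With $C_\varepsilon=C'_\varepsilon+c_\varepsilon$, condition 3 gives $\log\kappa\ge\log(c_\varepsilon d^2)+c_\varepsilon d/(k+1)$, which implies condition 2. □

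## IV. Bayes Filters using Convex Cells

We compare the following random densities:

- the true posterior $\widehat p_n(\theta)\propto\mathbb I(\theta\in\mathcal X)\prod_{i\le n}\ell_i(x_i\mid\theta)$;
- a belief $\widetilde p_n\in\mathcal Q_{\kappa,k}$, which may be any measurable function of $x_1,\dots,x_n$.

The belief may be rebuilt from all the data at each step, with unlimited computation. A lower bound in this model covers every recursive rule that produces beliefs in $\mathcal Q_{\kappa,k}$.

### A. Attaining the Threshold

**Proposition 4.** *In addition to the assumptions of Section II, let the $z_i$ be i.i.d. and independent of $\theta$, with $\ell_i(x\mid\theta)=f(x-\theta)$. If $(k+1)H\ge C_\varepsilon d$, there are beliefs $\widetilde p_n\in\mathcal Q_{\kappa,k}$ with*

$$\limsup_{n\to\infty}\mathsf E\,d_{\rm tv}(\widehat p_n,\widetilde p_n)\le\varepsilon .$$

*Proof.* We use the Bernstein–von Mises theorem [14, Theorem 10.1]. It assumes an i.i.d. model that is differentiable in quadratic mean at the true parameter, with nonsingular Fisher information, uniformly consistent tests against the complement of each neighborhood, and a prior density that is positive and continuous there. It concludes that the total variation distance between the posterior and a nondegenerate Gaussian tends to zero in probability.

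Here $\nabla\log f$ grows at most linearly, so the Fisher information is finite. It is constant in $\theta$, which gives differentiability in quadratic mean [14, Lemma 7.6]. It is nonsingular because a density cannot be constant along a direction. The sample mean supplies the tests, and almost every $\theta$ is interior to $\mathcal X$.

From a countable dense family of Gaussians, select the first whose distance to $\widehat p_n$ is within $1/n$ of the infimum. Let $\widetilde p_n$ be the corresponding affine image of the density in Proposition 3. The triangle inequality and bounded convergence finish the proof. □

Conditioning these beliefs on $\mathcal X$ keeps the cells convex and does not increase the error. For Gaussian noise, the running sample mean and $n$ determine a suitable affine map, so the construction is recursive. For other noise, the proposition asserts only that the representation is adequate.

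### B. Lower Bound Proof using Contractions

The main result is Theorem 9. Its proof shrinks every cell slightly toward its center. Lemma 5 shows that a polynomial then loses almost all of its mass. Lemma 6 shows that a well-conditioned density rises by almost exactly enough to offset the lost volume. Lemma 7 combines these facts into a separating set, and Lemma 8 extends their reach to multimodal posteriors.

**Lemma 5.** *Let $P\ge0$ on $[0,1]$ be a polynomial of degree at most $k$. Let $\omega>0$ satisfy $(\log\omega)'\ge D>0$ on $(0,1]$. For $0<h<1$,*

$$\int_0^{1-h}P\omega\,\mathrm dr\le e^{4k+1-Dh/2}\int_0^1P\omega\,\mathrm dr .$$

*Proof.* Put $a=Dh/2$. We may assume $a\ge k+1$, since otherwise the factor exceeds one. Substitute $r=1-ht/2$, and write $Q(t)=P(r)$ and $Q_0=\int_0^1Q(t)\,\mathrm dt$.

The Legendre polynomials satisfy $|P_i(x)|\le1$ on $[-1,1]$ and $|P_i(x)|\le(2x)^i$ for $x\ge1$. In the expansion of $Q$ in the $P_i(2t-1)$, the $i$th coefficient therefore has modulus at most $(2i+1)Q_0$. For $t\ge1$ we obtain

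$$Q(t)\le(k+1)^2(4t)^kQ_0\le16^ke^{k(t-1)}Q_0 .$$

Let $\omega_0=\omega(1-h/2)$. The weight is at least $\omega_0$ for $t\le1$ and at most $\omega_0e^{-a(t-1)}$ for $t\ge1$. The ratio of the two integrals is thus at most

$$16^k\int_2^\infty e^{-(a-k)(t-1)}\,\mathrm dt\le16^ke^{k-a}\le e^{4k-a}. \qquad\square$$

For the next two lemmas, fix a well-conditioned $\nu$ and at most $\kappa$ cells. Let $J$ be the index of the set $\mathcal R_j$, $j\ge0$, containing $\theta$, and put $m_j:=\mathsf E_\nu[\theta\mid J=j]$. By convexity, $m_j\in\mathcal R_j$ for $j\ge1$.

**Lemma 6.** *If $\Phi:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz and $\mathsf E_\nu\Phi=0$, then*

$$\mathsf E_\nu\big|\langle\Phi,\theta-m_J\rangle-\mathsf E_\nu\langle\Phi,\theta-\mu\rangle\big|\le2H .$$

*In particular,*

$$\mathsf E_\nu\big|\langle\nabla U,\theta-m_J\rangle-d\big|\le6H,\qquad\mathsf E_\nu\big|\langle\theta-\mu,\theta-m_J\rangle-S\big|\le2H. \tag{7}$$

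*Proof.* Write $\langle\Phi,\theta-m_J\rangle=\langle\Phi,\theta-\mu\rangle-\langle\Phi,m_J-\mu\rangle$. The gradient of the first term has norm at most $|\theta-\mu|+|\Phi|$. Applying (2) coordinatewise gives $\mathsf E_\nu|\Phi|^2\le d$. Applying it again shows that the first term has variance at most $4d$, so it contributes at most $2\sqrt d$.

For the second term, let $p_j=\nu(\mathcal R_j)>0$. If $f$ is centered and 1-Lipschitz, Jensen's inequality and (3) give

$$\exp\big(t\,\mathsf E_\nu[|f|\mid J=j]\big)\le2e^{t^2/2}/p_j .$$

Optimizing $t$ yields $\mathsf E_\nu[|f|\mid J=j]\le\sqrt{2\log(2/p_j)}$. Linear $f$ show that $|m_j-\mu|\le\sqrt{2\log(2/p_j)}$. Taking $f$ proportional to $\langle\Phi,m_j-\mu\rangle$ then gives

$$\mathsf E_\nu|\langle\Phi,m_J-\mu\rangle|\le\sum_j2p_j\log\frac2{p_j}\le2\log(2\kappa+2)\le2\log(4\kappa).$$

For (7), take $\Phi=\nabla U/3$ and use (4), and then take $\Phi=\theta-\mu$. □

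For a density $q$ and a point $y\in\mathbb R^d$, let $q^y$ be the density proportional to $q(\theta)e^{-|\theta-y|^2}$.

**Lemma 7.** *Let $0<\gamma<1$ and $u\ge1$, and suppose that*

$$2S\le(1-\gamma)d,\qquad|\mu-y|\le2u\sqrt d. \tag{8}$$

*Put $h:=32(k+1)u/(\gamma d)$ and assume $hH\le1/10$. For every $q\in\mathcal Q_{\kappa,k}$ there is a Borel set $A$ with*

$$\nu(A^c)\le7hH,\qquad q^y(A)\le u^{-2}.$$

*Proof.* Use the cells of $q$. For $j\ge1$ define

$$\Xi_j(\theta):=d-2\langle\theta-y,\theta-m_j\rangle,\qquad G_j:=\mathcal R_j\cap\{\Xi_j>\gamma d/2\}.$$

The set $\{\Xi_j>\gamma d/2\}$ is an open ball containing $m_j$. Hence $G_j$ is bounded and convex, and the contraction $T_j\theta:=\theta-h(\theta-m_j)$ maps it into itself. Set

$$A:=\mathcal R_0\cup\bigcup_{j\ge1}T_jG_j .$$

*Mass under $q^y$.* Use polar coordinates about $m_j$. Parametrize each segment from $m_j$ to the boundary of $G_j$ linearly as $\theta(r)$, $0\le r\le1$. Along it, $q$ is a nonnegative polynomial of degree at most $k$, integrated against the weight $\omega(r)=r^{d-1}e^{-|\theta(r)-y|^2}$. Since $h\le1/10$ forces $\gamma d\ge4$,

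$$r(\log\omega)'(r)=\Xi_j(\theta(r))-1\ge\gamma d/4 .$$

Apply Lemma 5 with $D=\gamma d/4$, integrate over directions, and sum over cells. As $q^y(\mathcal R_0)=0$,

$$q^y(A)\le e^{4k+1-4(k+1)u}\le e^{1-4u}\le u^{-2}.$$

*Mass under $\nu$.* Conditioning on $J$ reduces variance on average, so (2) gives $\mathsf E_\nu|\langle\mu-y,\theta-m_J\rangle|\le|\mu-y|$. Together with (7) and (8), this yields

$$\mathsf E_\nu\big|\langle\theta-y,\theta-m_J\rangle-S\big|\le2H+2u\sqrt d\le4uH .$$

On $\mathcal R_j\setminus G_j$, the expression inside the absolute value is at least $\gamma d/4$. Therefore

$$\sum_{j\ge1}\nu(\mathcal R_j\setminus G_j)\le\frac{16uH}{\gamma d}\le\frac{hH}2. \tag{9}$$

Next, change variables and use $\nabla^2U\preceq3I$ and $\log(1-h)\ge-h-h^2$:

$$\nu(T_jG_j)=\int_{G_j}(1-h)^de^{U(\theta)-U(T_j\theta)}\,\mathrm d\nu\ge\int_{G_j}e^{-Z}\,\mathrm d\nu\ge\int_{G_j}(1-Z)\,\mathrm d\nu,$$

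where

$$Z:=h\big|\langle\nabla U,\theta-m_J\rangle-d\big|+h^2d+\tfrac32h^2|\theta-m_J|^2 .$$

We have $\mathsf E_\nu|\theta-m_J|^2\le S\le d\le H^2$. By (7), it follows that $\mathsf E_\nu Z\le6hH+\frac52(hH)^2\le\frac{25}4hH$. The sets making up $A$ are disjoint, so $\nu(A^c)$ is at most $\mathsf E_\nu Z$ plus the sum in (9). This is at most $7hH$. □

We now return to the filter. Fix $n$ and multiply all coordinates by $\sqrt{n\Lambda}$, which changes neither total variation nor $\mathcal Q_{\kappa,k}$. In these units, the total log-likelihood has Hessian of norm at most one, and $\mathcal X$ contains the ball of radius $\Gamma':=\Gamma\sqrt{n\Lambda}$. The $z_i$ are martingale differences, so the sample mean $\bar x$ satisfies

$$\mathsf E|\bar x-\theta|^2\le\chi d. \tag{10}$$

For the analysis only, introduce the measurement $y:=\theta+g/\sqrt2$, where $g$ is an independent standard Gaussian vector. Define

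$$U(\theta):=|\theta-y|^2-\sum_{i\le n}\log\ell_i(x_i\mid\theta).$$

The random distribution $\nu\propto e^{-U}$ on $\mathbb R^d$ is well-conditioned. Given $\mathcal F_n$ and $y$, the law of $\theta$ is $\widehat p_n^{\,y}=\nu(\cdot\mid\mathcal X)$, whose total variation distance from $\nu$ is $\nu(\mathcal X^c)$.

**Lemma 8.** *Let $\beta:=2d/\Gamma'$, $u\ge1$ and $\gamma:=1/(6(1+\chi)u^2)$, and assume $\gamma\sqrt d\ge8u$. Then*

1) $\mathsf E\,\nu(\mathcal X^c)\le\beta$,
2) *conditions (8) hold with probability at least $1-\beta-5u^{-2}$.*

*Proof.* 1) We may assume $\Gamma'>1$. Let $Y$ be the set of points of $\mathcal X$ at distance less than one from $\mathcal X^c$. For $f=\min\{\operatorname{dist}(\cdot,\mathcal X^c),1\}$, (2) gives

$$\nu(\mathcal X^c)\,\nu(\mathcal X\setminus Y)\le\mathsf{Var}_\nu f\le\nu(Y).$$

Dividing by $\nu(\mathcal X)$ and rearranging gives $\nu(\mathcal X^c)\le2\widehat p_n^{\,y}(Y)$. By convexity, $(1-1/\Gamma')\mathcal X+\mathsf B(0,1)\subset\mathcal X$. Hence

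$$\mathsf E\,\widehat p_n^{\,y}(Y)=\Pr(\theta\in Y)\le1-(1-1/\Gamma')^d\le d/\Gamma' .$$

2) By part 1, we can construct $\theta'$ with conditional law $\nu$ given $(\mathcal F_n,y)$ and with $\Pr(\theta'\ne\theta)\le\beta$. Put $K=(1+\chi)u^2$ and $\alpha=1/(1+2K)\ge2\gamma$. The linear estimate $\theta^*:=(1-\alpha)y+\alpha\bar x$ satisfies

$$\sqrt2(\theta^*-\theta)=(1-\alpha)g+\sqrt2\alpha(\bar x-\theta). \tag{11}$$

By (10), $|\bar x-\theta|^2\le Kd$ except with probability $u^{-2}$. When this holds, the second moment of (11), averaged over $g$, is at most $((1-\alpha)^2+2K\alpha^2)d=(1-\alpha)d$. The norm of (11) is 1-Lipschitz in $g$, so its conditional variance is at most one. Except with total probability $2u^{-2}$, therefore,

$$\sqrt2\,|\theta^*-\theta|\le\sqrt{(1-2\gamma)d}+u .$$

Given $(\mathcal F_n,y)$, the variable $|\theta'-\theta^*|$ has second moment at least $S$ and variance at most one. Its mean is thus at least $\sqrt S-1$, and

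$$\sqrt S\le|\theta'-\theta^*|+1+u$$

except with probability $u^{-2}$. Finally, each of $|\theta'-\mu|\le u\sqrt d$ and $|\theta-y|\le u\sqrt d$ fails with probability at most $u^{-2}$.

When all these bounds hold and $\theta'=\theta$, we have $|\mu-y|\le2u\sqrt d$ and

$$\sqrt{2S}\le\sqrt{(1-2\gamma)d}+4u\le\big(\sqrt{1-2\gamma}+\gamma/2\big)\sqrt d\le\sqrt{(1-\gamma)d}. \qquad\square$$

These lemmas give the lower bound.

**Theorem 9.** *Under the assumptions of Section II, for every $n\ge1$ and every belief $\widetilde p_n\in\mathcal Q_{\kappa,k}$,*

$$\mathsf E\,d_{\rm tv}(\widehat p_n,\widetilde p_n)\ge1-120\,\Delta^{2/5}-\frac{4d}{\Gamma\sqrt{n\Lambda}},$$

*where*

$$\Delta:=\frac{(1+\chi)(k+1)\big(\sqrt d+\log(4\kappa)\big)}d .$$

*Proof.* We may assume $\Delta^{2/5}<1/120$. Take $u=\Delta^{-1/5}/4>1$, with $\gamma$ as in Lemma 8 and $h$ as in Lemma 7. Then

$$hH=192u^3\Delta=3\Delta^{2/5}<\frac1{10},\qquad\gamma\sqrt d\ge\frac{\gamma d}H=\frac{32(k+1)u}{hH}\ge8u,$$

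so the numerical hypotheses of both lemmas hold.

Fix the data. Let $\widehat r$ and $\widetilde r$ be the densities of $\theta+g/\sqrt2$ when $\theta$ is drawn from $\widehat p_n$ and $\widetilde p_n$, respectively. The same Gaussian kernel is applied to both distributions, so

$$1-d_{\rm tv}(\widehat p_n,\widetilde p_n)=\iint\min\big\{\widehat r(y)\widehat p_n^{\,y}(\theta),\ \widetilde r(y)\widetilde p_n^{\,y}(\theta)\big\}\,\mathrm d\theta\,\mathrm dy .$$

If (8) fails at $y$, bound the inner integral by $\widehat r(y)$. Otherwise take the set $A$ of Lemma 7 for $q=\widetilde p_n$. Using the first density on $A^c$ and the second on $A$ bounds the inner integral by

$$\widehat r(y)\big(7hH+\nu(\mathcal X^c)\big)+\widetilde r(y)u^{-2}.$$

Integrate over $y$, average over the data, and apply Lemma 8:

$$1-\mathsf E\,d_{\rm tv}(\widehat p_n,\widetilde p_n)\le2\beta+6u^{-2}+7hH=2\beta+117\Delta^{2/5}. \qquad\square$$

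In particular, suppose that $d\to\infty$ with $\chi$ bounded and $n\Lambda\Gamma^2/d^2\to\infty$. If $(k+1)H=o(d)$, the expected $\mathcal L_1$ error tends to its maximum value of 2. This includes all histograms with $e^{o(d)}$ convex cells, for which no bound $\varepsilon_{\lim}<1$ of the kind used in [1] can hold.

**Corollary 10.** *Fix $0<\varepsilon<1$ and $\chi_0<\infty$. There are $c,C,d_0>0$, depending only on these, such that for $d\ge d_0$ and every model of Section II with $\chi\le\chi_0$ the following hold.*

1) *If $n\ge64d^2/((1-\varepsilon)^2\Gamma^2\Lambda)$, any belief in $\mathcal Q_{\kappa,k}$ with expected total variation error at most $\varepsilon$ has $(k+1)H\ge cd$ and $N\ge e^{c\sqrt{d\log d}}$. If $k=0$, then $\kappa\ge e^{cd}$.*
2) *For i.i.d. noise as in Proposition 4 and all sufficiently large $n$, expected error at most $\varepsilon$ is attained by histograms with $\kappa\le e^{Cd}$, and by piecewise polynomials with $N\le e^{C\sqrt{d\log d}}$.*

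*Proof.* 1) Theorem 9 gives $\Delta\ge((1-\varepsilon)/240)^{5/2}$, so $(k+1)H\ge c_1d$ for some $c_1=c_1(\varepsilon,\chi_0)>0$. For large $d$ this also proves the claim for $k=0$.

Suppose that $\log N\le c\sqrt{d\log d}$. The same bound then holds for $\log\kappa$. The coefficient $\binom{d+k}k$ increases with $k$ and is at least $d^{k/2}$ for $k\le\sqrt d$. For large $d$, this forces $k\le2c\sqrt{d/\log d}$. Thus $(k+1)H\le(2c^2+o(1))d$, which is impossible if $2c^2<c_1$.

2) Apply Proposition 4 with accuracy $\varepsilon/2$ and $\kappa=\lceil\exp(C_{\varepsilon/2}d/(k+1))\rceil$. Take $k=0$ for the first claim. For the second, take $k=\lfloor\sqrt{d/\log d}\rfloor$ and use $\binom{d+k}k\le(d+1)^k$. □

## V. Numerical Illustration

The constants in Theorem 9 make it informative only in extremely high dimension. For histograms and a Gaussian posterior, the same contraction gives usable numbers. By affine invariance it suffices to consider $\phi$.

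**Proposition 11.** *If $0<\varepsilon\le1/2$ and $q\in\mathcal Q_{\kappa,0}$ satisfies $d_{\rm tv}(\phi,q)\le\varepsilon$, then*

$$\kappa\ge(1-\varepsilon)\exp\left(-\frac12-\sqrt{\frac{d\varepsilon}{2(1-\varepsilon)}}\right)\left(\frac1{e\varepsilon}\right)^{d/2}.$$

*Proof.* Let $p_j=\phi(\mathcal R_j)$, so that $p_0\le\varepsilon$. For $j\ge1$, write $\mathsf E_j$ for expectation under $\phi$ conditioned on $\mathcal R_j$, and put

$$m_j=\mathsf E_j\theta,\qquad s_j=\frac{\mathsf E_j|\theta-m_j|^2}d,\qquad s=\sum_{j\ge1}\frac{p_js_j}{1-p_0}.$$

Shrink each cell about $m_j$ by the factor $\lambda=\sqrt{d/(d+2)}$. By a change of variables and Jensen's inequality, its image has Gaussian mass at least

$$p_j\lambda^de^{(1-\lambda^2)ds_j/2}\ge p_j\lambda^d(1+\lambda^2s_j).$$

The union of these images with $\mathcal R_0$ has $q$-mass $\lambda^d\le1/2$. Hence

$$\varepsilon\ge p_0(1-\lambda^d)+(1-p_0)\lambda^{d+2}s .$$

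Since $1-\lambda^d\ge\varepsilon$, we obtain $s\le\varepsilon\lambda^{-(d+2)}\le\varepsilon e^{1+1/d}$.

Among densities of given total variance, an isotropic Gaussian maximizes entropy [15]. Applied to cell $j$, this gives

$$\log p_j+\tfrac d2\log(2\pi)+\tfrac12\mathsf E_j|\theta|^2\le\tfrac d2\log(2\pi es_j).$$

Average with weights $p_j/(1-p_0)$. By Cauchy–Schwarz, the average of $\mathsf E_j|\theta|^2/2$ is at least $d/2-\sqrt{dp_0/(2(1-p_0))}$. Concavity of the logarithm then yields

$$\log\frac\kappa{1-p_0}\ge\frac d2\log\frac1s-\sqrt{\frac{dp_0}{2(1-p_0)}} .$$

Substituting the bounds on $s$ and $p_0$ proves the claim. □

At $\varepsilon=0.1$ the proposition gives the following counts, rounded down.

| Dimension $d$ | 10 | 20 | 30 | 50 | 100 |
|---|---|---|---|---|---|
| Lower bound on $\kappa$ | $170$ | $8\times10^4$ | $4\times10^7$ | $10^{13}$ | $9\times10^{26}$ |

For large $d$, Proposition 3 achieves error $\varepsilon\le1/2$ with $(C\varepsilon^{-1}\log(1/\varepsilon))^{d/2}$ cells, where $C$ is absolute. The base $1/(e\varepsilon)$ is therefore correct up to a factor of order $\log(1/\varepsilon)$.

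## VI. Conclusions and Future Work

Under the assumptions of Section II, and once the boundary of the prior is negligible, no adaptive choice of convex cells gives a subexponential histogram with nontrivial total variation accuracy. This holds for each measurement model individually, including dependent and multimodal ones. Raising the degree helps according to the law $(k+1)(\log\kappa+\sqrt d)\asymp d$, which is sharp for i.i.d. noise in the large-sample limit.

The lower bound does not cover factorized beliefs, polynomial models of the log-density, or nonconvex cells that carry most of the mass. The count $N$ also assumes that every monomial is stored, whereas the polynomials of Lemma 2 have short descriptions. A feasible high-dimensional filter with a guarantee like that of [1] would have to exploit some structure beyond convex cells and dense polynomials.

Two questions remain open here. One is the optimal dependence on $\chi$. The other is whether the threshold can be attained for every model of Section II before the posterior becomes approximately Gaussian.
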